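\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Analysis of Training Over-parameterized\\ Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

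\begin{document}
\maketitle

\begin{abstract}
Zou and Gu (2019) proved that randomly initialized gradient descent fits $n$ examples with separation $\phi$ at a linear rate, using a ReLU network with $L$ hidden layers, $k$ outputs and width $\tilde\Omega(kn^8L^{12}/\phi^4)$. Their proof rests on the perturbation theory and the semi-smoothness theorem of Allen-Zhu, Li and Song. We give a short proof that imports no result about neural networks. It is based on three observations: (a) reversing a prescribed set of ReLU gates does not change the law of the factor by which a random layer stretches a vector; (b) reversing a few gates is a low-rank change, on which the independent output layer has small norm; and (c) by the Schur product theorem, the conditioning supplied by the first layer survives all later layers. The proof also lowers the required width to $\tilde\Omega(kn^4L^{11}/\phi^4)$ and saves a factor $n/\log n$ in the number of iterations.
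\end{abstract}

\section{Introduction}

Wide neural networks trained by gradient methods can fit arbitrary labels \citep{zhang}, although their training loss is neither convex nor smooth. For two-layer ReLU networks, \citet{liliang} and \citet{du} explained this by showing that few activation gates change during training, so that the network stays close to its linearization \citep{jacot}. \citet{als} and \citet{zczg} carried the argument over to deep networks, with polynomial dependence on the depth. \citet{zougu} then reduced the width needed for gradient descent (GD) to $\tilde\Omega(kn^8L^{12}/\phi^4)$ and the number of iterations to $O(n^2L^2\log(1/\epsilon)/\phi)$. Here $n$ is the sample size, $L$ the number of hidden layers, $k$ the output dimension, $\phi$ the data separation and $\epsilon$ the target loss.

Written out in full, the proof of that theorem is long. From \citet{als} it takes stability estimates and a semi-smoothness inequality, which depend on a forward and a backward perturbation analysis through products of random matrices. From \citet{zczg} it takes the separation of the data in every hidden layer. It then adds a geometric construction of disjoint ``gradient regions'' to bound the gradient from below. Later analyses with polynomial depth dependence, such as \citet{chen} and \citet{zhou}, reuse or extend the same kind of forward and backward estimates. \citet{nguyen} found a short convergence proof that does not track gates, but for a different setting. It gets its descent from training the output layer, uses other initializations, and bounds products by multiplying layer norms, which is exponential in $L$ in the present scaling. It therefore does not give the theorem of \citet{zougu}.

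This paper proves that theorem from scratch. The only outside tools are standard concentration inequalities and linear algebra. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We control all small sets of gate changes at once, by one moment computation and a rank count (Lemma~\ref{lem:flip}). This replaces the estimates on sparse vectors and the backward perturbation analysis. No semi-smoothness theorem is needed.
\item We bound the initial Jacobian from below by a one-step recursion on $n\times n$ matrices (Lemma~\ref{lem:lower}). This replaces both the gradient regions and the separation of hidden representations.
\item The resulting theorem has the same network, initialization, step size and success probability as that of \citet{zougu}, with a smaller width and fewer iterations (Table~\ref{tab}).
\end{itemize}
Several ingredients are known, and we give their sources where they appear.

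\begin{table}[ht]
\centering
\caption{Guarantees for GD on deep ReLU networks with a fixed Gaussian output layer.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Width & Iterations\\
\midrule
\citet{als} & $\tilde\Omega(kn^{24}L^{12}/\phi^8)$ & $O(n^6L^2\log(1/\epsilon)/\phi^2)$\\
\citet{zougu} & $\tilde\Omega(kn^{8}L^{12}/\phi^4)$ & $O(n^2L^2\log(1/\epsilon)/\phi)$\\
Theorem~\ref{thm:main} & $\tilde\Omega(kn^{4}L^{11}/\phi^4)$ & $O(n\log(n)L^2\log(1/\epsilon)/\phi)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\circ$ for the entrywise product. A tuple $U=(U_1,\dots,U_L)$ of matrices has norm $\|U\|_F=(\sum_l\|U_l\|_F^2)^{1/2}$. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$ for a constant $C$, and $\tilde\Omega$ hides logarithmic factors. Constants depend at most on the two constants in Assumption~\ref{as:norm}. We use two matrix facts repeatedly. The squared operator norm of a block matrix is at most the sum of the squared operator norms of its blocks. The entrywise product of positive semidefinite matrices is positive semidefinite (Schur's theorem).

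\section{Problem setup and algorithm}

Let $(x_i,y_i)\in\R^d\times\R^k$, $i\in[n]$, be the training data and let $m$ be the width, with $m,n\ge2$. The trained weights are $W=(W_1,\dots,W_L)$, where $W_1\in\R^{m\times d}$ and $W_l\in\R^{m\times m}$ for $l\ge2$. The output layer $V\in\R^{k\times m}$ is not trained. With $\sigma(z)=\max\{z,0\}$ and $\sigma'(z)=\one\{z>0\}$, define
\[
h_{0,i}=x_i,\qquad z_{l,i}=W_lh_{l-1,i},\qquad h_{l,i}=\sigma(z_{l,i}),\qquad D_{l,i}=\diag(\sigma'(z_{l,i})).
\]
The diagonal entries of $D_{l,i}$ are the \emph{gates}. The residual and the training loss are
\[
r(W)=(Vh_{L,i}-y_i)_{i\in[n]}\in\R^{nk},\qquad \cL(W)=\frac1{2n}\|r(W)\|^2 .
\]
At initialization all entries are independent, with law $N(0,2/m)$ in each $W_l^0$ and $N(0,1/k)$ in $V$.\footnote{This is the scaling used in the proofs of \citet{zougu}. Their Algorithm~1 prints $1/d$ for the variance in $V$; in \citet{als}, whose setup they adopt, $d$ is the output dimension.} A superscript $0$ marks a quantity evaluated at $W^0$. GD computes
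\[
W^{t+1}=W^t-\eta\nabla\cL(W^t),\qquad t=0,1,\dots,
\]
where the gradient is given by backpropagation with the above $\sigma'$.

It is useful to let gates and weights vary separately. A \emph{gate sequence} is any tuple $D=(D_1,\dots,D_L)$ of diagonal $m\times m$ matrices with entries in $\{0,1\}$. We write $D_i(W)$ for the sequence produced by $W$ on the input $x_i$. For $1\le a\le b\le L$ put
\[
B_{b,a}(W,D)=D_bW_bD_{b-1}\cdots W_{a+1}D_a,\qquad\text{so that}\quad B_{a,a}(W,D)=D_a .
\]
Along a segment $W(\theta)=W+\theta U$, each $z_{l,i}$ is continuous and piecewise polynomial in $\theta$, by induction on $l$. The segment therefore splits into finitely many intervals on which all gates are constant. Inside these intervals the product rule gives
\begin{equation}\label{eq:chain}
\frac{d}{d\theta}h_{l,i}=\sum_{a=1}^lB_{l,a}\big(W(\theta),D_i(W(\theta))\big)\,U_a\,h_{a-1,i}.
\end{equation}
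Define the Jacobian $J(W)$ as the linear map from tuples $U$, with the norm $\|\cdot\|_F$, to $\R^{nk}$ whose $(i,a)$ block is
\begin{equation}\label{eq:block}
U_a\longmapsto VB_{L,a}(W,D_i(W))\,U_a\,h_{a-1,i}.
\end{equation}
By backpropagation and by \eqref{eq:chain}, respectively,
\begin{equation}\label{eq:ftc}
\nabla\cL(W)=\frac1nJ(W)^\top r(W),\qquad r(W+U)-r(W)=\int_0^1J(W+\theta U)\,U\,d\theta .
\end{equation}

\section{Main theory}

We work under the assumptions of \citet{zougu}. The bound on the labels appears in their estimate of the initial loss.

\begin{assumption}\label{as:norm}
Every input has $\|x_i\|=1$ and last coordinate equal to a constant $\mu>0$. The norms $\|y_i\|$ are bounded by a constant.
\end{assumption}

\begin{assumption}\label{as:sep}
There is $\phi>0$ such that $\|x_i-x_j\|\ge\phi$ whenever $i\ne j$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:norm} and~\ref{as:sep} there are constants $C,c>0$ with the following property. Suppose that
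\begin{equation}\label{eq:width}
m\ge Ckn^4L^{11}\log^3(n)\log^3(m)/\phi^4,\qquad 0<\eta\le ck/(L^2m).
\end{equation}
Then, with probability at least $1-O(1/n)$,
\begin{equation}\label{eq:rate}
\cL(W^t)\le C\log(n)\exp\Big(-\frac{c\,\eta m\phi}{kn\sqrt{\log n}}\,t\Big)\qquad\text{for all }t\ge0 .
\end{equation}
In particular, if also $\eta=\Theta(k/(L^2m))$, then for every $\epsilon\in(0,1/2]$ GD reaches loss $\epsilon$ within
\[
T=O\big(n\log(n)L^2\log(1/\epsilon)/\phi\big)
\]
iterations.
\end{theorem}

\begin{remark}
The main theorem of \citet[Theorem~3.3]{zougu} assumes $m=\Omega(kn^8L^{12}\log^3(m)/\phi^4)$ and concludes $T=O(n^2L^2\log(1/\epsilon)/\phi)$, for the same step size and probability. It follows from Theorem~\ref{thm:main} because $\log n\le n$. The case $L=1$ gives their corollary for two-layer networks. We need no condition on $d$, and we do not need the relation $\phi=O(1/L)$ assumed by \citet{als}.
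\end{remark}

The separation enters the proof only through the two-layer Gram matrix of \citet{du},
\[
H_{ij}=\la x_i,x_j\ra\,\E_{w\sim N(0,I)}\big[\sigma'(\la w,x_i\ra)\sigma'(\la w,x_j\ra)\big],\qquad \lambda=\lambda_{\min}(H)\le\tfrac12 .
\]

\begin{proposition}\label{prop:H}
Under Assumptions~\ref{as:norm} and~\ref{as:sep}, $\lambda\gtrsim\phi/\sqrt{\log n}$.
\end{proposition}

\begin{remark}
This bound is known; see \citet[Remark~4.7]{becchetti} and the 2026 work credited there. The method, an expansion in entrywise powers, is also used by \citet{os20}. We include the short proof in Appendix~\ref{app:H}. The better powers of $n$ in Table~\ref{tab} come from this proposition, once Lemma~\ref{lem:lower} has transferred it to the deep network.
\end{remark}

\section{Proof of the main theory}\label{sec:proof}

Fix a small constant $c_0>0$ and set
\begin{equation}\label{eq:param}
\gamma=\frac{c_0\lambda}{nL^3\log m},\qquad
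\tau=\frac{c_0\gamma^{3/2}}{L},\qquad
\rho=6\gamma mL\log m=\frac{6c_0\lambda m}{nL^2},\qquad
\alpha^2=\frac{\lambda m}{4k}.
\end{equation}
We will show that GD stays in the ball $\cB=\{W:\|W-W^0\|_F\le\tau\}$, where at most a fraction $3\gamma$ of the gates of any layer can change. By Proposition~\ref{prop:H}, condition \eqref{eq:width} makes $m$ at least a large multiple of $kn^4L^{11}\log(n)\log^3(m)/\lambda^4$. Choosing $C$ large in terms of $c_0$, we get
\begin{equation}\label{eq:large}
\gamma m\ge k+6\log m,\qquad
nL^2\sqrt{\frac{k+\log m}{m}}\le c_0\lambda,\qquad
\frac{\sqrt{n\log n}}{\alpha}\le c_0\tau .
\end{equation}
In particular $m\ge kn^2L^4/c_0^2$. The lemmas below assume \eqref{eq:large} and that $c_0$ is small enough. Their implied constants do not depend on $c_0$. They are proved in Appendix~\ref{app:lemmas}.

\subsection{Overview of the technical contributions}

\textbf{Reversed gates are still fair coins.}
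The gates that change during training depend on all the weights, and this dependence is the main obstacle. Suppose instead that we name a set of gates in advance and reverse them. By sign symmetry, the gate of a row $w$ is a fair coin independent of $\la w,v\ra^2$, for any fixed $v$. \citet{hanin} use this symmetry to study the Jacobian at initialization. A reversed fair coin is again a fair coin, so the product with reversed gates obeys the same moment bound as the original product. The resulting failure probability is $e^{-\Omega(m/L)}$, which allows a union bound over all small sets of gates.

\medskip\noindent
\textbf{A few reversals have low rank.}
Each $D_l$ occurs at most once in $B_{L,a}$, so reversing one gate changes this product by a matrix of rank at most one. The change need not have small norm. However, it is independent of $V$, and on a fixed subspace of small dimension $V$ has norm far below $\|V\|\approx\sqrt{m/k}$. We therefore never have to follow a perturbation backward through the layers.

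Call a gate sequence $D$ \emph{admissible for $i$} if each $D_l$ differs from $D^0_{l,i}$ in at most $3\gamma m$ entries. The two observations give the following lemma.

\begin{lemma}[Gate reversals]\label{lem:flip}
With probability $1-O(1/n)$, no $h^0_{l,i}$ is zero, and for all $i$, all $D$ admissible for $i$ and all $a\le b$,
\begin{align}
\|B_{b,a}(W^0,D)\|&\le\kappa:=26\sqrt L,\label{eq:prod}\\
\big\|V\big(B_{L,a}(W^0,D)-B_{L,a}(W^0,D_i^0)\big)\big\|&\lesssim\sqrt{L\rho/k}.\label{eq:lowrank}
\end{align}
\end{lemma}

Estimates of this kind, and union bounds over sparse sets, go back to \citet{als} and \citet{zczg}. The simplification lies in getting them directly from symmetry and rank.

\medskip\noindent
\textbf{The first layer supplies the conditioning.}
\citet{zougu} bound the gradient in $W_L$ from below, which requires the data to remain separated after $L-1$ layers. We use the gradient in $W_1$, which sees the data themselves. Up to a small error, each further layer multiplies the relevant Gram matrix entrywise by a positive semidefinite matrix with unit diagonal. This cannot lower the smallest eigenvalue.

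\begin{lemma}[Jacobian lower bound]\label{lem:lower}
With probability $1-O(1/n)$, we have $J(W^0)J(W^0)^\top\succeq\alpha^2I$.
\end{lemma}

The entrywise product structure is familiar from the infinite-width kernel of \citet{jacot}. Schur-type bounds for deep tangent kernels also appear in \citet{nmm} and \citet{karhadkar}. Our recursion uses the observed overlaps between gates, so the limiting deep kernel never has to be computed.

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step (i) Initialization.}
We first record some routine bounds.

\begin{lemma}\label{lem:init}
With probability $1-O(1/n)$, the following hold for all $i\in[n]$ and $l\in[L]$.
\begin{enumerate}[label=(\alph*),nosep]
\item $1/2\le\|h^0_{l,i}\|^2\le3/2$.
\item At most $2\gamma m$ coordinates of $z^0_{l,i}$ have absolute value at most $\gamma/\sqrt m$.
\item $\|W_l^0\|\lesssim1$ if $l\ge2$, $\|V\|\lesssim\sqrt{m/k}$, and $\cL(W^0)\lesssim\log n$.
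\end{enumerate}
\end{lemma}

\noindent\textbf{Step (ii) Stability of the Jacobian.}
The rest of the proof is deterministic. The usual count of small pre-activations \citep{du,als} shows that every gate sequence arising in $\cB$ is admissible. Lemma~\ref{lem:flip} then gives the next statement, a counterpart of \citet[Theorem~5]{als}.

\begin{lemma}\label{lem:stable}
On the events of Lemmas~\ref{lem:flip} and~\ref{lem:init}, there is $\beta$ with $\beta^2\lesssim nL^2m/k$ such that
\[
\|J(W)-J(W^0)\|\le\alpha/4\quad\text{and}\quad\|J(W)\|\le\beta\qquad\text{for all }W\in\cB .
\]
\end{lemma}

\noindent\textbf{Step (iii) Convergence of GD.}
A stable, well-conditioned Jacobian forces linear convergence. We use the potential function argument of \citet{os19}; the trajectory bound of \citet{zougu} telescopes in the same way.

\begin{lemma}\label{lem:gd}
Suppose that the conclusions of Lemmas~\ref{lem:lower} and~\ref{lem:stable} hold, that $8\|r(W^0)\|/\alpha\le\tau$, and that $0<\eta\le n/(3\beta^2)$. Then for all $t\ge0$,
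\[
\cL(W^t)\le\Big(1-\frac{3\eta\alpha^2}{16n}\Big)^t\cL(W^0).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of Lemmas~\ref{lem:flip}--\ref{lem:init} hold together with probability $1-O(1/n)$. On them $\|r(W^0)\|\lesssim\sqrt{n\log n}$, so the last inequality in \eqref{eq:large} gives $8\|r(W^0)\|/\alpha\le\tau$. Since $n/(3\beta^2)\gtrsim k/(L^2m)$, Lemma~\ref{lem:gd} applies when $c$ is small. Substituting $\alpha^2\gtrsim m\phi/(k\sqrt{\log n})$ gives \eqref{eq:rate}. The bound on $T$ follows because $\log(C\log(n)/\epsilon)\lesssim\sqrt{\log n}\,\log(1/\epsilon)$ for $\epsilon\le1/2$.
\end{proof}

\section{Conclusions and future work}

We have proved the GD theorem of \citet{zougu}, in a stronger form, from sign symmetry, a rank count and Schur's theorem. We have not treated their extensions to stochastic gradient descent. Lemma~\ref{lem:stable} holds on a whole ball, so it is available for any algorithm whose iterates stay there. We have also not optimized the dependence on depth: Lemma~\ref{lem:lower} discards the contribution of all layers but one.

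\appendix

\section{Proof of Proposition~\ref{prop:H}}\label{app:H}

Let $u_{ij}=\la x_i,x_j\ra$. By rotation invariance, $\la w,x_i\ra$ and $\la w,x_j\ra$ are both positive with probability $(\pi-\arccos u_{ij})/(2\pi)$. The series of $\arcsin$, which converges on $[-1,1]$, gives
\[
H_{ij}=\frac{u_{ij}}4+\frac{u_{ij}\arcsin u_{ij}}{2\pi}=\frac{u_{ij}}4+\sum_{q\ge1}a_qu_{ij}^{2q},\qquad
a_q=\frac{4^{1-q}}{2\pi(2q-1)}\binom{2q-2}{q-1}\gtrsim q^{-3/2}.
\]
Every entrywise power of $(u_{ij})$ is positive semidefinite. For $i\ne j$ we have $\|x_i+x_j\|\ge2\mu$, so
\[
1\ge1-u_{ij}^2=\tfrac14\|x_i-x_j\|^2\|x_i+x_j\|^2\ge\mu^2\phi^2 .
\]
For $q\ge q_0:=\lceil\log(2n)/(\mu\phi)^2\rceil$, the matrix $(u_{ij}^{2q})$ thus has unit diagonal and off-diagonal entries in $[0,1/(2n)]$. It is therefore $\succeq I/2$. Hence $\lambda\ge\frac12\sum_{q\ge q_0}a_q\gtrsim q_0^{-1/2}\gtrsim\mu\phi/\sqrt{\log n}$. \qed

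\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

We use two elementary facts about a single Gaussian matrix. Both are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:coin}
Let $A$ have $m$ rows and independent $N(0,2/m)$ entries. Fix vectors $h\ne0$ and $v$, and a set $F\subseteq[m]$. Let $D$ be $\diag(\sigma'(Ah))$ with the gates in $F$ reversed. Then $\|DAv\|^2$ has the law of $\|v\|^2\chi$, where
\[
\chi=\frac2m\sum_{j=1}^m\zeta_jg_j^2
\]
with $\zeta_j\sim\mathrm{Bernoulli}(1/2)$ and $g_j\sim N(0,1)$ all independent.
\end{lemma}

\begin{lemma}\label{lem:hw}
Let $G\in\R^{q\times m}$ have independent $N(0,1)$ entries. Fix $M\in\R^{m\times m}$, a matrix $N$ with $m$ rows, and $s>0$. Each of the following holds with probability at least $1-2e^{-s}$:
\begin{align}
\|GMG^\top-\tr(M)I_q\|&\lesssim\|M\|\Big(\sqrt{\rank(M)(q+s)}+q+s\Big),\label{eq:hw}\\
\|GN\|^2&\lesssim\|N\|^2\big(\rank(N)+q+s\big).\label{eq:rank}
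\end{align}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:flip}}

Let $\cA$ be the event that no $h^0_{l,i}$ is zero. A layer maps a fixed nonzero vector to zero with probability $2^{-m}$, so $\cA$ fails with probability at most $nL2^{-m}$.

Fix $i$, indices $a\le b$, and sets $F_1,\dots,F_L\subseteq[m]$. Obtain $D_l$ from $D^0_{l,i}$ by reversing the gates in $F_l$, and write $B=B_{b,a}(W^0,D)$. Note that $D_l$ depends only on $W^0_1,\dots,W^0_l$. Let $p=\lfloor m/(8L)\rfloor\ge m/(16L)$. We have $\chi\le e^{\chi-1}$, and $(1-4x)^{-1/2}\le1+2x+16x^2$ for $0\le x\le1/8$. Therefore
\[
\E\chi^p\le e^{-p}\,\E e^{p\chi}=e^{-p}\Big(\frac{1+(1-4p/m)^{-1/2}}2\Big)^m\le e^{8p^2/m}\le e^{p/L}.
\]
Fix $u\in\R^m$ and integrate out $W_l^0$ for $l=b,b-1,\dots,a+1$ in turn. At layer $l$, apply Lemma~\ref{lem:coin} with $h=h^0_{l-1,i}$ and $v=B_{l-1,a}(W^0,D)u$, on the event $h^0_{l-1,i}\neq0$. These events contain $\cA$ and grow as $l$ decreases. Since $\|D_au\|\le\|u\|$, we obtain
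\[
\E\big[\one_\cA\|Bu\|^{2p}\big]\le(\E\chi^p)^{b-a}\|u\|^{2p}\le e^p\|u\|^{2p}.
\]
Now average over an independent $u\sim N(0,I_m)$. Projecting $u$ on a top right singular vector of $B$ gives $\E_u\|Bu\|^{2p}\ge(2p-1)!!\,\|B\|^{2p}\ge(p/e)^p\|B\|^{2p}$. Also $\E\|u\|^{2p}=\prod_{j=0}^{p-1}(m+2j)\le(2m)^p$. Hence
\[
\E\big[\one_\cA\|B\|^{2p}\big]\le(2e^2m/p)^p\le(32e^2L)^p .
\]
As $32e^3<26^2$, Markov's inequality bounds the probability of $\cA\cap\{\|B\|>\kappa\}$ by $e^{-p}$.

There are at most $(m+1)^{3\gamma mL}\le e^\rho$ choices of $(F_l)$ with all $|F_l|\le3\gamma m$, and they produce every admissible $D$. By \eqref{eq:param} and \eqref{eq:large}, $p\ge2\rho$ and $\rho\ge6\log m$. A union bound proves \eqref{eq:prod} on $\cA$, outside an event of probability $nL^2e^{\rho-p}\le1/m$.

For \eqref{eq:lowrank}, condition on any $W^0$ satisfying \eqref{eq:prod}. There are at most $nLe^\rho$ matrices
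\[
N=B_{L,a}(W^0,D)-B_{L,a}(W^0,D_i^0)
\]
to consider, and they are now fixed. Each has norm at most $2\kappa$. Reversing the gates one at a time shows that each has rank at most $3\gamma mL\le\rho$. Apply \eqref{eq:rank} with $G=\sqrt k\,V$, $q=k\le\rho$ and $s=2\rho$. This gives $\|VN\|^2\lesssim L\rho/k$ for all of them, except with probability $2nLe^{-\rho}\le2/m$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Everything here is evaluated at $W^0$, and we drop the superscript. Define
\[
M_{l,ij}=B_{l,1}(W,D_i)B_{l,1}(W,D_j)^\top,\qquad
(H_l)_{ij}=\frac{\la x_i,x_j\ra}m\tr M_{l,ij},\qquad
(Q_l)_{ij}=\frac2m\tr(D_{l,i}D_{l,j}).
\]
Both $H_l$ and $Q_l$ are $n\times n$ Gram matrices, and $\E H_1=H$. Put $\delta=L\sqrt{(k+\log m)/m}$, so that $nL\delta\le c_0\lambda$ by \eqref{eq:large}. We claim that with probability $1-O(1/n)$, for all $i,j$, all $l\ge2$ and all rows $w$ of $W_l$,
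\begin{gather}
|(H_1)_{ij}-H_{ij}|\lesssim\delta,\qquad|(Q_l)_{ii}-1|\lesssim\delta,\label{eq:c1}\\
\Big|w^\top M_{l-1,ij}w-\frac2m\tr M_{l-1,ij}\Big|\lesssim\delta,\qquad
\Big\|\frac kmVM_{L,ij}V^\top-\frac{\tr M_{L,ij}}mI_k\Big\|\lesssim\delta.\label{eq:c2}
\end{gather}
In each case, condition on the preceding layers. Then \eqref{eq:c1} is Hoeffding's inequality, provided $h_{l-1,i}\ne0$. The bounds \eqref{eq:c2} are \eqref{eq:hw} with $s=3\log m$ and $q=1$ or $q=k$, provided the matrix $M$ involved has norm at most $\kappa^2$. Both provisos hold on the event of Lemma~\ref{lem:flip}. There are $O(n^2Lm)=O(m^2)$ bounds, each failing with probability $O(m^{-3})$ under its proviso. This proves the claim.

Let $w_1,\dots,w_m$ be the rows of $W_l$. Since $M_{l,ij}=D_{l,i}W_lM_{l-1,ij}W_l^\top D_{l,j}$, the first bound in \eqref{eq:c2} gives
\[
(H_l)_{ij}=\frac{\la x_i,x_j\ra}m\sum_{q=1}^m(D_{l,i})_{qq}(D_{l,j})_{qq}\,w_q^\top M_{l-1,ij}w_q=(Q_l)_{ij}(H_{l-1})_{ij}+O(\delta).
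\]
That bound holds for every row, so the dependence between a row and its gates does not matter. Schur's theorem, applied to $Q_l$ and $H_{l-1}-\lambda_{\min}(H_{l-1})I$, shows that $Q_l\circ H_{l-1}\succeq\lambda_{\min}(H_{l-1})\,(Q_l\circ I)$. By \eqref{eq:c1}, the diagonal entries of $Q_l$ are at least $1-1/(2L)$. Thus
\[
\lambda_{\min}(H_l)\ge\Big(1-\frac1{2L}\Big)\lambda_{\min}(H_{l-1})-O(n\delta),\qquad\lambda_{\min}(H_1)\ge\lambda-O(n\delta),
\]
and so $\lambda_{\min}(H_L)\ge\lambda/2-O(nL\delta)$.

Finally, let $J_1$ consist of the blocks \eqref{eq:block} with $a=1$. The $(i,j)$ block of $J_1J_1^\top$ is $\la x_i,x_j\ra VM_{L,ij}V^\top$. By the second bound in \eqref{eq:c2}, $(k/m)J_1J_1^\top$ is within $O(n\delta)$ of $H_L\otimes I_k$ in operator norm. Therefore
\[
JJ^\top\succeq J_1J_1^\top\succeq\frac mk\Big(\frac\lambda2-O(c_0\lambda)\Big)I\succeq\alpha^2I .
\]
This proves the lemma. \qed

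\subsection{Proof of Lemma~\ref{lem:init}}

(a) By Lemma~\ref{lem:coin} with $v=h$ and $F=\emptyset$, the variable $\|h^0_{l,i}\|^2$ is distributed as a product of $l$ independent copies of $\chi$. Since $\E\chi=1$ and $\E\chi^2=1+5/m$, it has mean $1$ and variance $(1+5/m)^l-1\le10L/m$. By Chebyshev's inequality, (a) fails for some $(l,i)$ with probability at most $40nL^2/m=O(1/n)$.

(b) Condition on $h^0_{l-1,i}$ with $\|h^0_{l-1,i}\|^2\ge1/2$. The coordinates of $z^0_{l,i}$ are then independent centered Gaussians of variance at least $1/m$. Each lies in $[-\gamma/\sqrt m,\gamma/\sqrt m]$ with probability at most $\gamma$. By Chernoff's bound, more than $2\gamma m$ of them do so with probability at most $e^{-\gamma m/3}\le m^{-2}$. Now sum over the $nL\le m$ pairs $(l,i)$.

(c) The bounds on $\|W_l^0\|$ and $\|V\|$ follow from \eqref{eq:rank} with $N=I_m$ and $s=m$. Next condition on $W^0$ satisfying (a), and take $N=h^0_{L,i}$ and $s=2\log n$. This gives $\|Vh^0_{L,i}\|^2\lesssim\log n$ for all $i$, except with probability $2/n$. The labels are bounded, so $\cL(W^0)\lesssim\log n$. \qed

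\subsection{Proof of Lemma~\ref{lem:stable}}

Fix an example $i$ and drop it from the notation. For $W\in\cB$ write $\Delta=W-W^0$, so that $\sum_l\|\Delta_l\|\le\sqrt L\tau$. Recall that $L\tau=c_0\gamma^{3/2}\le c_0$.

\emph{Changing the weights.} Let $D$ be admissible. Replacing one weight matrix at a time gives
\[
B_{b,a}(W,D)-B_{b,a}(W^0,D)=\sum_{l=a+1}^bB_{b,l}(W^0,D)\,\Delta_l\,B_{l-1,a}(W,D).
\]
Since $2\kappa\sqrt L\tau\le1$, induction on $b$ and \eqref{eq:prod} yield
\begin{equation}\label{eq:weights}
\|B_{b,a}(W,D)-B_{b,a}(W^0,D)\|\le2\kappa^2\sqrt L\tau,\qquad\|B_{b,a}(W,D)\|\le2\kappa .
\end{equation}

\emph{Counting gate changes.} We show by induction on $l$ that, for every $W\in\cB$,
\begin{equation}\label{eq:forward}
D_l(W)\text{ differs from }D_l^0\text{ in at most }3\gamma m\text{ entries},\qquad\|h_l-h_l^0\|\le4\kappa\sqrt L\tau .
\end{equation}
The second bound and Lemma~\ref{lem:init}(a) imply $\|h_l\|\le2$, and we have $\|h_0\|=1$. Assume \eqref{eq:forward} for the layers before $l$. Then
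\[
\|z_l-z_l^0\|\le\|W_l^0(h_{l-1}-h_{l-1}^0)\|+\|\Delta_lh_{l-1}\|\lesssim L\tau,
\]
where the first term vanishes if $l=1$. Hence $\|z_l-z_l^0\|^2\le\gamma^3$, and at most $\gamma m$ coordinates of $z_l$ move by more than $\gamma/\sqrt m$. Any other coordinate whose gate changes is among the at most $2\gamma m$ coordinates in Lemma~\ref{lem:init}(b). This proves the first half of \eqref{eq:forward}.

The product $B_{l,a}$ involves only the first $l$ gate matrices, so \eqref{eq:weights} now gives $\|B_{l,a}(W,D(W))\|\le2\kappa$ throughout $\cB$. Integrating \eqref{eq:chain} from $W^0$ to $W$ gives $\|h_l-h_l^0\|\le4\kappa\sum_a\|\Delta_a\|$, which proves the second half.

\emph{Comparing Jacobians.} We now know that $D(W)$ is admissible. Put
\[
B=B_{L,a}(W,D(W)),\qquad B'=B_{L,a}(W^0,D(W)),\qquad B^0=B_{L,a}(W^0,D^0).
\]
The $(i,a)$ block of $J(W)$ has norm at most $\|V\|\|B\|\|h_{a-1}\|\lesssim\sqrt{Lm/k}$. The same block of $J(W)-J(W^0)$ has norm at most
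\[
\|VB\|\,\|h_{a-1}-h_{a-1}^0\|+2\|V\|\,\|B-B'\|+2\|V(B'-B^0)\|
\lesssim\sqrt{\frac{Lm\gamma^3}k}+\sqrt{\frac{L\rho}k}\lesssim\sqrt{\frac{L\rho}k},
\]
by \eqref{eq:forward}, \eqref{eq:weights}, \eqref{eq:lowrank} and $m\gamma^3\le\rho$. Summing squares over the $nL$ blocks gives
\[
\|J(W)\|^2\lesssim nL^2m/k,\qquad\|J(W)-J(W^0)\|^2\lesssim nL^2\rho/k=24c_0\alpha^2 .
\]
For small $c_0$, the second estimate implies $\|J(W)-J(W^0)\|\le\alpha/4$. \qed

\subsection{Proof of Lemma~\ref{lem:gd}}

We prove the rate together with the invariant
\begin{equation}\label{eq:inv}
\|W^t-W^0\|_F+\frac8\alpha\|r(W^t)\|\le\tau,
\end{equation}
which holds at $t=0$. Assume it at time $t$. Write $r=r(W^t)$, $r_+=r(W^{t+1})$, $g=J(W^t)^\top r$ and $\nu=\eta/n$, so that $W^{t+1}=W^t-\nu g$. We may assume $r\ne0$, since otherwise GD has stopped at zero loss. As $W^t\in\cB$,
\[
\tfrac34\alpha\|r\|\le\|g\|_F\le\beta\|r\| .
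\]
Since $\alpha\le\beta$, the step has length $\nu\|g\|_F\le\|r\|/(3\beta)\le8\|r\|/\alpha$. By \eqref{eq:inv}, the segment from $W^t$ to $W^{t+1}$ lies in $\cB$.

By \eqref{eq:ftc}, $r_+=r-\nu\bar Jg$, where $\bar J$ is the average of $J$ over this segment. It satisfies $\|\bar J\|\le\beta$ and $\|\bar J-J(W^t)\|\le\alpha/2$. Hence $\la r,\bar Jg\ra\ge\|g\|_F^2-\frac\alpha2\|r\|\|g\|_F\ge\frac13\|g\|_F^2$, and
\[
\|r\|^2-\|r_+\|^2\ge\Big(\frac{2\nu}3-\nu^2\beta^2\Big)\|g\|_F^2\ge\frac\nu3\|g\|_F^2\ge\frac{\nu\alpha}4\|g\|_F\|r\|\ge\frac{3\nu\alpha^2}{16}\|r\|^2 .
\]
This is the claimed contraction. The left side is at most $2\|r\|(\|r\|-\|r_+\|)$, so the same chain gives $\nu\|g\|_F\le\frac8\alpha(\|r\|-\|r_+\|)$. This proves \eqref{eq:inv} at time $t+1$. \qed

\section{Proof of Auxiliary Lemmas in Appendix~\ref{app:lemmas}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
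Replacing a row $w$ of $A$ by $-w$ preserves its law and the value of $\la w,v\ra^2$. Since $\la w,h\ra\ne0$ almost surely, it switches the corresponding entry of $D$, whether or not the row belongs to $F$. That entry is therefore a fair coin independent of $\la w,v\ra^2$. The rows are independent, and $\la w,v\ra\sim N(0,2\|v\|^2/m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hw}]
The Hanson--Wright inequality \citep[Theorem~1.1]{rv} states that, for a standard Gaussian vector $g$ and a fixed square matrix $A$,
\[
|g^\top Ag-\tr A|\lesssim\|A\|_F\sqrt s+\|A\|s\qquad\text{with probability at least }1-2e^{-s}.
\]
For unit vectors $u,v\in\R^q$, the number $u^\top GMG^\top v$ is a quadratic form in the entries of $G$, with matrix $A=(uv^\top)\otimes M$. Here $\tr A=\la u,v\ra\tr M$, $\|A\|=\|M\|$ and $\|A\|_F\le\sqrt{\rank M}\,\|M\|$. The unit sphere of $\R^q$ has a $1/4$-net of at most $9^q$ points, and any $q\times q$ matrix $E$ satisfies $\|E\|\le2\max|u^\top Ev|$ over pairs from this net. A union bound, with $s+2q\log9$ in place of $s$, gives \eqref{eq:hw}. For \eqref{eq:rank}, take $M=NN^\top$ and use $\tr M\le\rank(N)\|N\|^2$.
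\end{proof}

\end{document}
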